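# The Price of Predetermined Steps for the Generalized Conditional Gradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized conditional gradient method (gCGM) minimizes a smooth loss plus a gauge penalty $\phi(\kappa(x))$ with step sizes fixed in advance. For a norm constraint, fixing the steps costs nothing: the rule $2/(t+2)$ has optimal order without knowing the smoothness constant $L$. We determine the cost for a penalty, over all step sequences. The threshold for an $O(1/t)$ rate on all smooth losses is the growth $\phi(\xi)\asymp\xi^2/\log\xi$. For a squared gauge, the standard rule needs $e^{\Omega(L)}$ iterations. We give a sequence, independent of $L$, that reaches duality gap $\epsilon$ in $O(L^4+L/\epsilon)$ iterations, and we prove that no sequence improves the exponent $4$. For $\phi(\xi)=\xi^p/p$ with $1<p<2$, one sequence converges on every smooth loss, but the best possible rate is $1/\log\log t$. The upper bounds hold for every gauge and give identification times for safe screening. The lower bounds already hold for the $\ell_1$-norm.

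## 1 Introduction

The generalized conditional gradient method (gCGM) addresses problems of the form

$$\min_{x\in\mathbb R^d}\;F(x):=f(x)+h(x),\qquad h(x)=\phi(\kappa(x)),$$

where $f$ is convex and $L$-smooth, $\kappa$ is the gauge of a set $\mathcal P$, and $\phi$ is convex and nondecreasing. Starting from $x^{(0)}=0$, it iterates

$$s^{(t)}\in\operatorname*{argmin}_s\;\nabla f(x^{(t)})^Ts+h(s),\qquad x^{(t+1)}=(1-\theta_t)x^{(t)}+\theta_ts^{(t)}.\tag{1}$$

The steps $\theta_t$ are chosen before the problem is seen. The method thus needs one gradient and one linear optimization over $\mathcal P$ per iteration, and no function values or estimate of $L$.

When $h$ is an indicator function, the iterates stay in a compact set, so a step that is too long does limited harm. With a penalty, a long step produces a large gradient, which produces a large $s^{(t)}$. Sun and Bach (2020) showed that an $O(1/t)$ rate nevertheless holds if $\phi$ grows at least quadratically. Their constant is not explicit, and they left convergence undecided for powers between $1$ and $2$. We ask for which penalties predetermined steps can work, and how fast the best such steps are.

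### 1.1 Related work

**Conditional gradient methods.** Predetermined steps for constrained problems go back to Dunn and Harshbarger (1978). The rule $2/(t+2)$ has rate $O(L/t)$, which is optimal in high dimension (Jaggi, 2013; Lan, 2013). For penalties, convergence has been proved on bounded domains (Bach, 2015), or with line searches, improvement steps or backtracking (Bredies et al., 2009; Harchaoui et al., 2015; Yu et al., 2017; Kunisch and Walter, 2021; Chen and Xu, 2026). The analyses of Sun and Bach (2020, 2021) use none of these, and both require quadratic growth of $\phi$.

**Safe screening.** Gap-based rules turn a rate on the duality gap into a time for support identification (Sun and Bach, 2020; Ndiaye et al., 2020). For gCGM this time is $O(1/\delta^2)$, where $\delta$ is the nondegeneracy margin. We show that the hidden constant can be exponential in $L$, and we make it polynomial.

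**Untuned step sizes.** Terms exponential in $L$ appear in the analysis of untuned gradient and subgradient methods (Bach and Moulines, 2011; Vaswani et al., 2021; Grimmer and Li, 2023). The closest lower bound is that of Yang et al. (2023). For steps proportional to $1/\sqrt t$ in nonconvex optimization, they let the iterates blow up and then strand them in a flat region. Our constructions share this idea, but they are convex and apply to every step sequence, monotone or not. Arjevani and Shamir (2016) give lower bounds for oblivious methods with limited knowledge of the problem constants.

**Borrowed tools.** Our step sequences combine geometric decay by stages (Hazan and Kale, 2014) with restarts of growing length (Loshchilov and Hutter, 2017). Property 1 adapts the sparsity bound of Jaggi (2013) and Lan (2013). Huber functions are familiar worst cases for gradient descent (Drori and Teboulle, 2014). The choice of scale in Lemma 4 is a Pólya peak argument (Edrei, 1965). The final recurrence that gives the number $4$ is the one from online bidding (Chrobak and Kenyon-Mathieu, 2006).

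### 1.2 Contributions

We prove three main results on iteration (1).

- **The growth threshold.** If $\phi(\xi)\log\xi/\xi^2\to\infty$, the standard steps have rate $O(1/t)$ for every $L$. If this ratio stays bounded, no predetermined steps do.
- **Squared gauges.** One step sequence needs $O(L^4+L/\epsilon)$ iterations for every $L$, and the exponent $4$ is optimal. Every nonincreasing sequence with rate $O(1/t)$ needs $e^{\Omega(L)}$ iterations.
- **Subquadratic powers.** For $1<p<2$, the optimal rate among sequences that converge for every $L$ is $L/\log\log t$.

For $p>2$, not knowing $L$ costs at most a logarithmic factor. The price of predetermined steps is therefore negligible above $p=2$, polynomial at $p=2$, and doubly exponential below it. The appendices contain the proofs.

## 2 Preliminaries

### 2.1 Gauges and smoothness

Let $\mathcal P\subset\mathbb R^d$ be compact and convex, contain $0$, and span $\mathbb R^d$. Its gauge and support function are

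$$\kappa(x)=\inf\{r\ge0:x\in r\mathcal P\},\qquad\sigma(z)=\max_{v\in\mathcal P}z^Tv.$$

Let $\|\cdot\|$ be the norm with unit ball $\mathbf{conv}(\mathcal P\cup-\mathcal P)$. Then $\|x\|\le\kappa(x)$ and $0\le\sigma(z)\le\|z\|_*$. A differentiable convex function $f$ is *$L$-smooth* if

$$f(y)\le f(x)+\nabla f(x)^T(y-x)+\tfrac L2\|y-x\|^2\qquad\text{for all }x,y.$$

### 2.2 Penalty and duality

**Assumption 1 (Well-defined steps).** Throughout, $\phi:\mathbb R_+\to\mathbb R_+$ is convex and nondecreasing, with $\phi(0)=0$ and $\phi(\xi)/\xi\to\infty$.

Write $\phi^*(g)=\max_{\xi\ge0}\{g\xi-\phi(\xi)\}$, and let $\partial\phi^*(g)$ be the set of maximizers. At a point $x$, put $z=-\nabla f(x)$ and $g=\sigma(z)$. A vector $s$ solves the subproblem in (1) exactly when $\xi=\kappa(s)$ lies in $\partial\phi^*(g)$ and $z^Ts=g\xi$. The objective error and the duality gap are

$$\Delta=F(x)-\min F,\qquad G=h(x)+\phi^*(g)-z^Tx\ \ge\ \Delta.$$

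A subscript $t$ denotes the value of $g,\xi,\Delta$ or $G$ at $x^{(t)}$.

### 2.3 Schedules and worst-case rates

A *schedule* is an infinite sequence $\theta_0,\theta_1,\ldots$ in $(0,1]$. It may depend on $\phi$ and on nothing else. The *standard schedule* is $\theta_t=2/(t+2)$.

Fix $\phi$ and a schedule. For $L\ge1$ and $R>0$, consider all problems, in all dimensions, with an $L$-smooth loss and a minimizer satisfying $\kappa(x^*)\le R$. Define

$$\mathbf{gap}_t(L,R)=\sup\,\min_{i\le t}G_i,\qquad\mathbf{err}_t(L,R)=\sup_{\kappa=\|\cdot\|_1}\,\min_{i\le t}\Delta_i.$$

The suprema range over these problems and all runs of (1), so ties may be broken arbitrarily. Clearly $\mathbf{err}_t\le\mathbf{gap}_t$. We prove upper bounds for $\mathbf{gap}_t$ and lower bounds for $\mathbf{err}_t$.

**Example: Monomials.** For $\phi(\xi)=\xi^p/p$ with $p>1$, we have $\xi_t=g_t^q$, where $q=1/(p-1)$. In this case we set $R=1$ and omit it. This loses nothing: rescaling $x$ and $F$ reduces the penalty $\lambda\xi^p/p$ with radius $R$ to this case, with $L$ replaced by $LR^{2-p}/\lambda$ and errors measured in units of $\lambda R^p$. For $p=2$, our $L$ is therefore the condition number $L/\lambda$.

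We write $T_{\rm gap}(L,\epsilon)$ for the first $t$ with $\mathbf{gap}_t(L)\le\epsilon$, or $\infty$ if there is none. We define $T_{\rm err}(L,\epsilon)$ in the same way.

**Example: Two variables.** Take

$$F(x)=\tfrac L2(x_1-x_2)^2-x_1-x_2+\tfrac12\|x\|_1^2,\qquad x^*=(\tfrac12,\tfrac12).$$

Put $y=x_1-x_2$ and $m=\|x\|_1$. Then $g=1+L|y|$. The method takes $s=ge_2$ if $y>0$, and $s=ge_1$ otherwise. The iterates are nonnegative, $|y_1|=\theta_0$, and

$$\Delta_t=\tfrac L2y_t^2+\tfrac12(m_t-1)^2,\quad|y_{t+1}|\ge(L\theta_t-1)|y_t|,\quad m_t\ge|y_t|,\quad m_{t+1}\ge(1-\theta_t)m_t.\tag{2}$$

With $L=300$ and the standard schedule, $|y_t|\ge2^{t-1}$ for $1\le t\le199$. Afterwards $m_t\ge2^{198}\cdot199\cdot200/(t(t+1))$. Hence $\Delta_t\ge\Delta_0=1/2$ for all $t\le10^{31}$.

### 2.4 Block schedules

For $n=16^m$ with $m\ge1$, the *block of size $n$* consists of stages $i=m,m-1,\ldots,0$, in that order. Stage $i$ uses the constant step $4^i/n$. Stage $m$ has $4n$ steps, and each stage $i<m$ has $4n/2^i$ steps. A block thus holds the step $1/\sqrt n$ and then decays to $1/n$, using fewer than $12n$ steps.

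If blocks of increasing sizes are concatenated, the block of size $n$ ends before time $13n$. The *restarted schedule* concatenates the blocks of sizes $16,16^2,16^3,\ldots$

### 2.5 Hard losses

In this subsection $\kappa=\|\cdot\|_1$, and coordinates are indexed from $0$. Fix $\nu>0$ with $\phi^*(\nu)>0$, and fix $R\in\partial\phi^*(\nu)$. For monomials we take $\nu=R=1$.

The first property says that accuracy requires many steps of non-negligible size.

**Property 1 (Sparsity bound).** *There is $c_0>0$, depending only on $\phi,\nu,R$, such that the following holds. If all but at most $N$ of the steps $\theta_0,\ldots,\theta_{T-1}$ sum to at most $c_0$, then*

$$\mathbf{err}_T(L,R)\ge c_0\min\{1,L/N\}\qquad\text{for all }L\ge1.$$

*In particular, if $\mathbf{err}_t(1,R)=O(1/t)$, there is $c_1>0$ such that, for every $t\ge1$, at least $c_1t$ of the first $t$ steps are at least $c_1/t$.*

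The next construction makes such steps harmful. Choose $k\ge1$, a horizon $T$, and *caps* $\omega_0,\ldots,\omega_{T-1}\in[0,\infty]$. Let $H_i$ be the one-sided Huber function with

$$H_i(0)=0,\qquad H_i'(r)=\min\{kr_+,\omega_i\}.$$

The *transport process* starts at $y^{(0)}=0\in\mathbb R^T$. At time $t$, put $\pi_t=\max_iH_i'(y_i^{(t)})$. If $\pi_t>0$, let $i_t$ attain this maximum and set $a_t=e_t-e_{i_t}$. Otherwise set $a_t=e_t$. Then set

$$g_t=\nu+\pi_t,\qquad\xi_t\in\partial\phi^*(g_t),\qquad y^{(t+1)}=(1-\theta_t)y^{(t)}+\theta_t\xi_ta_t.\tag{3}$$

Each step moves mass from the steepest coordinate to an unused one. Since $y_i^{(t)}=0$ for $i\ge t$, the values $g_0,\ldots,g_t$ depend only on the caps $\omega_0,\ldots,\omega_{t-1}$.

**Property 2 (The transport process is a run of gCGM).** *For every choice of caps,*

$$\mathbf{err}_T(2k,R)\ge\min\Big\{\phi^*(\nu),\ \min_{1\le t\le T}\frac{(g_t-\nu)^2}{2k}\Big\}.$$

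A schedule may try to cancel a long step with many short ones. Suitable caps limit what this achieves.

**Property 3 (Holding a large gradient).** *Let $\phi(\xi)=\xi^2/2$. For $l<t\le T$, define*

$$\beta_k(l,t)=\frac{k\theta_l\prod_{l<i<t}(1-\theta_i)}{1+\sum_{l<i<t}\min\{1,k\theta_i\}}.$$

*Given any caps $\omega_0,\ldots,\omega_{l-1}$, one can choose $\omega_l,\ldots,\omega_{t-1}$ so that $g_j\ge\beta_k(l,t)\,g_l$ for all $l<j\le t$.*

## 3 Main results

Three observations drive the results.

- Accuracy on well-conditioned problems requires many steps that are not too short.
- On a problem with a larger $L$, those same steps make the iterates grow.
- Undoing this growth requires more steps, which are in turn too long for a still larger $L$.

The growth of $\phi$ determines how expensive this cycle is.

**Theorem 1 (Growth threshold).** *Let $\rho(\xi)=\phi(\xi)\log\xi/\xi^2$.*

*(a) If $\rho(\xi)\to\infty$ as $\xi\to\infty$, the standard schedule has $\mathbf{gap}_t(L,R)=O(1/t)$ for all $L$ and $R$.*

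*(b) If $\limsup_{\xi\to\infty}\rho(\xi)<\infty$, there is $R$ such that every schedule with $\mathbf{err}_t(1,R)=O(1/t)$ has $\inf_t\mathbf{err}_t(L,R)>0$ for all sufficiently large $L$.*

Thus, whenever $\rho$ has a limit in $[0,\infty]$, a schedule with rate $O(1/t)$ for all $L,R$ exists if and only if that limit is infinite.

**Theorem 2 (Squared gauges).** *Let $\phi(\xi)=\xi^2/2$ and $0<\epsilon<1/2$.*

*(a) The restarted schedule has $T_{\rm gap}(L,\epsilon)\le C(L^4+L/\epsilon)$ for all $L\ge1$, where $C$ is an absolute constant.*

*(b) Every schedule has*

$$\limsup_{L\to\infty}\frac{\log T_{\rm err}(L,\epsilon)}{\log L}\ge4.$$

*(c) For every nonincreasing schedule with $\mathbf{err}_t(1)=O(1/t)$, there is $c>0$ such that $T_{\rm err}(L,\epsilon)\ge e^{cL}$ for all sufficiently large $L$.*

Part (c) covers the standard schedule. It shows that a schedule must sometimes increase its step to combine the $1/t$ rate with polynomial dependence on $L$.

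**Theorem 3 (Subquadratic powers).** *Let $\phi(\xi)=\xi^p/p$ with $1<p<2$. There are $c,C>0$, depending only on $p$, such that:*

*(a) One nonincreasing schedule has $\mathbf{gap}_t(L)\le CL/\log\log t$ for all $L\ge1$ and all $t\ge t_0(p,L)$.*

*(b) If a schedule has $\mathbf{err}_t(L)\to0$ for every $L$, there are infinitely many $t$ at which*

$$\mathbf{err}_t(L)\ge c\min\Big\{1,\frac L{\log\log t}\Big\}\qquad\text{for all }L\ge1.$$

The lower bound includes $L=1$. A schedule that converges on badly conditioned problems is therefore slow even on well-conditioned ones.

**Theorem 4 (Superquadratic powers).** *Let $\phi(\xi)=\xi^p/p$ with $p>2$. The restarted schedule has $T_{\rm gap}(L,\epsilon)\le C(L\log^2(2L)+L/\epsilon)$, where $C$ depends only on $p$.*

The term $L/\epsilon$ in Theorems 2 and 4 is necessary for $\epsilon<c_0$, by Property 1 with $N=T$.

We now turn to screening. Let $\mathcal P$ be the convex hull of finitely many atoms, and put $z^*=-\nabla f(x^*)$. Let $\delta$ be the minimum of $\sigma(z^*)-v^Tz^*$ over atoms $v$ outside the support of $x^*$. Sun and Bach (2020, Theorems 2 and 3) prove that an atom $v$ can safely be discarded when $\sigma(z)-v^Tz>2\sqrt{LG}$, and that this test discards all non-support atoms once $LG<\delta^2/16$. Combining this with Theorem 2(a) gives the following.

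**Corollary 1 (Support identification).** *If $\phi(\xi)=\xi^2/2$, $\kappa(x^*)\le1$ and $\delta>0$, then this test, applied along the restarted schedule, identifies the support in $O(L^4+L^2/\delta^2)$ iterations.*

In contrast, the two-variable example has $\delta=2$, yet the standard schedule discards nothing for $10^{31}$ iterations. Indeed, there $G=\frac12(g^2-1)+\frac12(m-1)^2+Ly^2$. While $G\ge1/2$, this gives $\sigma(z)-v^Tz\le2g\le4\sqrt G$, which is below the threshold.

*Remark (Knowing $L$).* If $p=2$ and $L$ is known, one can skip all steps of the restarted schedule above $1/(2C_1L)$, with $C_1$ from Lemma 2. Then $\Delta_t\le2L$ throughout, and the proof of Theorem 4 gives its bound for $p=2$ as well. The exponent $4$ is thus the cost of not knowing $L$.

*Remark (Scope of the lower bounds).* Except in the two-variable example, the hard loss depends on the horizon, and its dimension grows with it. The transport losses also depend on the schedule. If $\theta_t<1$ for $t\ge1$, adversarial tie-breaking is unnecessary: adding a small multiple of $\sum_{j<T}x_j^2$ to the losses in Appendix B makes our runs the ones selected by the smallest-index rule. Theorem 3(b) cannot hold for all $t$, since the schedule in part (a) has best gap $O(L/t)$ at the end of each sufficiently late block.

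## 4 Conclusion

Replacing a gauge constraint by a penalty keeps the iteration cheap, but it changes what predetermined steps can achieve. The $O(1/t)$ rate survives for growth above $\xi^2/\log\xi$. Among monomials, the optimal dependence on $L$ is nearly linear for $p>2$, has exponent $4$ for $p=2$, and is at least doubly exponential, along a sequence of values of $L$, for $p<2$. For subquadratic powers, useful guarantees for (1) therefore require information about the problem, such as a bound on $L$ or a line search.

We have not settled penalties with $\liminf\rho<\limsup\rho=\infty$, or randomized schedules. The optimal exponent may also be smaller for particular gauges. For the Euclidean norm and $p=2$, gCGM is gradient descent on a ridge-penalized loss, and Theorem 2(a) applies, but our lower bound does not.

## Appendix A: Helpful facts

Write $W=\kappa(x)+\xi$. A superscript $+$ denotes the value after one step of size $\theta$. Unnumbered constants $C$ may change from line to line.

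**Lemma 1 (Basic bounds).** *Let $\kappa(x^*)\le R$ and $g^*=\sigma(z^*)$. Then $g^*\le\phi'_+(R)$ and $\Delta_0\le g^*R+LR^2/2$. At every iterate,*

$$\Delta\ge\phi(\kappa(x))-g^*\kappa(x),\qquad g\le g^*+\min\{\sqrt{2L\Delta},\ L(\kappa(x)+R)\},\tag{4}$$

$$G\ge\phi(\kappa(x))-g^*\kappa(x)+\phi^*(g)-Rg,\tag{5}$$

$$\Delta^+\le\Delta-\theta G+\tfrac L2\theta^2W^2.\tag{6}$$

*Proof.* Since $z^*\in\partial h(x^*)$, the point $x^*$ solves the subproblem at $z^*$. Thus $\kappa(x^*)\in\partial\phi^*(g^*)$, which gives $g^*\le\phi'_+(R)$. It also gives $(z^*)^Tx^*=g^*\kappa(x^*)\ge h(x^*)\ge0$. Decompose

$$\Delta=\big[f(x)-f(x^*)+(z^*)^T(x-x^*)\big]+\big[h(x)-h(x^*)-(z^*)^T(x-x^*)\big].$$

The first bracket lies between $\|z-z^*\|_*^2/(2L)$ and $\frac L2\|x-x^*\|^2$ (Beck, 2017, Theorem 5.8). The second is nonnegative and at least $\phi(\kappa(x))-g^*\kappa(x)$, and at $x=0$ it is at most $g^*R$. This proves (4) and the bound on $\Delta_0$.

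Monotonicity of $\nabla f$ gives

$$z^Tx\le z^Tx^*+(z^*)^Tx-(z^*)^Tx^*\le Rg+g^*\kappa(x),$$

which proves (5). Finally, (6) follows from smoothness of $f$, convexity of $h$, the identity $z^Ts-h(s)=\phi^*(g)$, and $\|s-x\|\le W$. ∎

In the next two lemmas, $\phi(\xi)=\xi^p/p$ and $R=1$. Thus $g^*\le1$ and $\Delta_0\le2L$, and all constants depend only on $p$.

**Lemma 2 (Stable steps).** *There is $C_1$ with the following property. Call a step stable if $2C_1L\theta\max\{1,W\}^{(2-p)_+}\le1$. Every stable step satisfies*

$$\Delta^+\le\Delta-\tfrac\theta2G+C_1L\theta^2\le\max\{\Delta,1\}.\tag{7}$$

*Proof.* Inequality (5) gives

$$G\ge\kappa(x)^p/p-\kappa(x)+(1-1/p)\xi^p-\xi^{p-1}.$$

Hence $W^p\le C(1+G)$. If $W\le1$ or $G\le1$, then $W$ is bounded by a constant. Otherwise $W^2\le2CW^{(2-p)_+}G$. In all cases, for a suitable $C_1$,

$$W^2\le2C_1+2C_1\max\{1,W\}^{(2-p)_+}G.$$

Substitution in (6) gives the first inequality. The second follows from $G\ge\Delta$ and $2C_1L\theta\le1$. ∎

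**Lemma 3 (One block).** *Consider a block of size $n$, and let $\Sigma_i$ be the sum of the steps in its stage $i$. Suppose that $j\ge1$, that all steps of stages $j,\ldots,0$ are stable, and that stage $j$ starts with error $\Delta$. Then some iterate in the block has*

$$G\le e^{-\Sigma_j/2}\Delta+10C_1L/n.$$

*Here $\Sigma_m=4\sqrt n$, and $\Sigma_i\ge4\cdot2^i$ for every $i$.*

*Proof.* By (7) and $G\ge\Delta$, stage $i$ turns an error $\Delta'$ into at most $e^{-\Sigma_i/2}\Delta'+2C_1L4^i/n$. For $i\ge1$ we have $e^{-\Sigma_i/2}\le1/8$. So stage $0$ starts with error at most

$$e^{-\Sigma_j/2}\Delta+\frac{2C_1L}n\sum_{i\ge1}4^i8^{1-i}=e^{-\Sigma_j/2}\Delta+\frac{16C_1L}n.$$

Summing (7) over the $4n$ steps of stage $0$ bounds $2\min G$ by this quantity plus $4C_1L/n$. ∎

## Appendix B: Proofs from Section 2

**Proof of Property 1.** On $\mathbb R^{T+1}$, take

$$f(x)=\sum_{i<T}H(x_i)-\nu\mathbf 1^Tx,\qquad H(0)=0,\quad H'(r)=\min\{Lr_+,\nu\}.\tag{8}$$

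This loss is $L$-smooth, and $F$ attains its minimum $-\phi^*(\nu)$ at $Re_T$. All entries of $-\nabla f$ lie in $[0,\nu]$, and unused coordinates have entry $\nu$. So $s^{(t)}=Re_t$ is a valid run. Its iterates satisfy $0\le x_i\le R\theta_i$. With $m=\|x\|_1$,

$$\Delta=\sum_{i<T}H(x_i)+\big[\phi(m)-\nu m+\phi^*(\nu)\big],$$

and both terms are nonnegative.

Put $b=\phi^*(\nu)/(2\nu)$ and require $c_0\le b/(2R)$. If $m\le b$, then $\Delta\ge\phi^*(\nu)/2$. Otherwise the at most $N$ exceptional coordinates carry mass at least $b/2$. Convexity and $H(r)\ge\frac12\min\{Lr^2,\nu r\}$ for $r\ge0$ then give

$$\Delta\ge NH\Big(\frac b{2N}\Big)\ge\min\Big\{\frac{Lb^2}{8N},\frac{\nu b}4\Big\}.$$

This proves the first claim for small enough $c_0$, with $L/0$ read as $\infty$.

Among the first $t$ steps, those below $c_0/t$ sum to at most $c_0$. If $\mathbf{err}_t(1,R)\le C/t$, the first claim shows that, for large $t$, at least $c_0t/C$ other steps remain. The finitely many smaller $t$ are covered by decreasing $c_1$, since $\theta_0>0$. ∎

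**Proof of Property 2.** Let $A$ have columns $a_0,\ldots,a_{T-1},0$. On $\mathbb R^{T+1}$, define

$$f(x)=\sum_{i<T}H_i((Ax)_i)-\nu\mathbf 1^Tx.$$

Since $\|Av\|_2\le\sqrt2\|v\|_1$, this convex loss is $2k$-smooth. Again $F$ attains its minimum $-\phi^*(\nu)$ at $Re_T$.

Suppose that $Ax^{(t)}=y^{(t)}$ and $t<T$. All slopes $H_i'(y_i^{(t)})$ lie in $[0,\pi_t]$. So every entry of $-\nabla f(x^{(t)})$ lies in $[\nu-\pi_t,\nu+\pi_t]$. Entry $t$ equals $\nu+\pi_t$, because $y_t^{(t)}=0$. Hence $\|\nabla f(x^{(t)})\|_\infty=g_t$, and $s^{(t)}=\xi_te_t$ solves the subproblem. By (3), $Ax^{(t+1)}=y^{(t+1)}$.

This run has $\Delta_0=\phi^*(\nu)$. Since $H_i(r)\ge H_i'(r)^2/(2k)$, it also has $\Delta_t\ge\sum_iH_i(y_i^{(t)})\ge\pi_t^2/(2k)$ for all $t\le T$. ∎

**Proof of Property 3.** Put $\gamma=\beta_k(l,t)g_l$. If $\gamma\le1$, any caps work, because $g_j\ge1$. Otherwise set $\omega_l=\cdots=\omega_{t-1}=\omega:=\gamma-1$. For $l<j\le t$, define

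$$\Pi_j=\prod_{j\le i<t}(1-\theta_i)\in(0,1],\qquad\mu_j=\sum_{l\le i<j}\big(\Pi_jy_i^{(j)}-\omega/k\big)_+.$$

If $\mu_j>0$, some coordinate with cap $\omega$ exceeds $\omega/k$, so $g_j\ge\gamma$. It remains to show that $\mu_j$ stays positive. Initially,

$$\mu_{l+1}>\Pi_{l+1}\theta_lg_l-\frac\gamma k=\frac\gamma k\sum_{l<i<t}\min\{1,k\theta_i\}.\tag{9}$$

For $l<j<t$, equation (3) gives

$$\Pi_{j+1}y^{(j+1)}=\Pi_jy^{(j)}+va_j,\qquad v=\Pi_{j+1}\theta_jg_j.$$

The value of $\mu$ can decrease only if this step removes mass from a coordinate $i_j\ge l$. In that case $g_j\le1+\omega=\gamma$, so $v\le\theta_j\gamma$. That coordinate's term loses at most $v$, and the new coordinate contributes $(v-\omega/k)_+$. The net loss is at most

$$\min\{v,\omega/k\}\le(\gamma/k)\min\{1,k\theta_j\}.$$

By (9), these losses sum to less than $\mu_{l+1}$. ∎

## Appendix C: Proofs from Section 3

### C.1 Growth threshold

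**Proof of Theorem 1(a).** Constants here depend only on $\phi,L,R$. Put $E=e+\Delta$ and $\ell=\log E$. We first show that, for every $\eta>0$, there is $C_\eta$ with

$$W\le\sqrt E\,(\eta\ell+C_\eta).\tag{10}$$

By (4) and $\phi(\xi)\le g\xi$, each $r\in\{\kappa(x),\xi\}$ satisfies $r\le\sqrt E$ or $\phi(r)\le C\sqrt E\,r$. Consider the second case and fix $M\ge C$. If $r$ exceeds a constant depending on $M$, the growth assumption gives $Mr/\log r\le C\sqrt E$. Then $\sqrt r\le r/\log r\le\sqrt E$, so $\log r\le\ell$. Consequently $r\le(C/M)\sqrt E\,\ell$. Taking $M$ large proves (10).

For small enough $\eta$, inequalities (6) and (10) give

$$E_{t+1}\le E_t(1+v_t^2),\qquad v_t=\frac{\ell_t+C_2}{4(t+1)},$$

for a constant $C_2$. Since $\log(1+v^2)\le v$ for $v\ge0$,

$$\ell_{t+1}+C_2\le(\ell_t+C_2)\Big(1+\frac1{4(t+1)}\Big).$$

Hence $\ell_t=O(t^{1/4})$ and $\sum_tv_t^2\le C$. Thus $E_t$ is bounded, and by (10) so is $W$.

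Now (6) reads $\Delta_{t+1}\le\Delta_t-\theta_tG_t+C\theta_t^2$. Since $G_t\ge\Delta_t$, induction gives $\Delta_t\le4C/(t+2)$ for $t\ge1$. The steps with indices $t,\ldots,2t$ sum to at least $1$. Summing the inequality over them gives $\min_{i\le2t}G_i=O(1/t)$. ∎

**Proof of Theorem 1(b).** Suppose that $\phi(\xi)\le M\xi^2/\log\xi$ for large $\xi$. For large $g$, the number $\bar\xi=g\log g/(2M)$ is at least $g$, so $\phi(\bar\xi)\le g\bar\xi/2$. Every $\xi\in\partial\phi^*(g)$ therefore satisfies

$$\xi\ge\frac{\phi^*(g)}g\ge\frac{g\log g}{4M}\ge g.$$

Fix $\nu\ge e$ so that this holds for all $g\ge\nu$, and take $R\in\partial\phi^*(\nu)$. Given a schedule with $\mathbf{err}_t(1,R)=O(1/t)$, let $c_1$ be as in Property 1.

Run the transport process with infinite caps. Then $g_t=\nu+kr_t$, where $r_t=\max_i(y_i^{(t)})_+$. The moved mass $w_t=\theta_t\xi_t$ is at least $\theta_tr_t$, so

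$$r_{t+1}\ge\max\{w_t,(1-\theta_t)r_t-w_t\}\ge\max\{w_t,r_t-2w_t\}\ge r_t/3.$$

It follows that

$$\frac{g_{t+1}}{g_t}\ge\max\Big\{\frac13,\ \frac{k\theta_t\log g_t}{4M}\Big\}.$$

Take any $k$ with $\frac{c_1}2\log\frac{kc_1^2}{8M}\ge1+\log3$. We claim that $\log g_t\ge\log\nu+t$ for all $t$. This holds at $t=0$; suppose that it holds before time $t$. At least $c_1t/2$ indices $i<t$ have both $\theta_i\ge c_1/t$ and $i+1\ge c_1t/2$. Each of them has $\theta_i\log g_i\ge c_1^2/2$. Hence

$$\log g_t\ge\log\nu+\frac{c_1t}2\log\frac{kc_1^2}{8M}-t\log3\ge\log\nu+t.$$

Property 2 now gives $\mathbf{err}_T(2k,R)\ge\min\{\phi^*(\nu),\nu^2/(2k)\}$ for every $T$. ∎

### C.2 Squared gauges

**Proof of Theorem 2(a).** The restarted schedule has $\theta_t^2\le13/(t+1)$. By (4), $W^2\le CL(1+\Delta)$. By (6) and Lemma 2, there is therefore an integer $N\le CL^2$ such that all steps with $t\ge N$ are stable and, for every $t$,

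$$1+\Delta_{t+1}\le\Big(1+\frac N{t+1}\Big)(1+\Delta_t).$$

The first $N$ factors have product $\binom{2N}N\le4^N$. Together with (7), this gives $\Delta_t\le e^{C_3L^2}$ for all $t$, with $C_3$ absolute.

Take a block with $\sqrt n\ge\max\{C_3L^2,2C_1L\}$. All its steps are stable. Lemma 3 with $j=m$ gives an iterate with

$$G\le e^{-\sqrt n}+10C_1L/n\le CL/n.$$

A block size $n=O(L^4+L/\epsilon)$ therefore suffices, and that block ends before time $13n$. ∎

For the lower bound, fix a schedule and write $S_t=\sum_{i<t}\theta_i$. For $k\ge1$, define positive numbers

$$\Gamma_k(1)=1,\qquad\Gamma_k(t)=\max_{1\le l<t}\Gamma_k(l)\beta_k(l,t).$$

Take $\omega_0=\infty$, so that $g_1\ge k\theta_0$. Then apply Property 3 along a chain of maximizers from $1$ to $T$. The resulting process has $g_t\ge k\theta_0\min_{1\le j\le T}\Gamma_k(j)$ for $1\le t\le T$. By Property 2,

$$k\theta_0\min_{1\le t\le T}\Gamma_k(t)\ge1+\sqrt k\quad\Longrightarrow\quad\mathbf{err}_T(2k)\ge\tfrac12.\tag{11}$$

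We next bound how fast $\Gamma_k$ can fall. Suppose that the steps strictly between $l$ and $t$ are at most $1/2$ and have sum $S$. Then

$$\beta_k(l,t)\ge\frac{k\theta_le^{-2S}}{1+kS}\ge\theta_le^{-3S}.$$

In general, split the interval at the steps above $1/2$, each of which satisfies $\theta\ge e^{-3\theta}$. This gives $\Gamma_k(t)\ge\theta_l\Gamma_k(l)e^{-3(S_t-S_{l+1})}$ for all $1\le l<t$. Define

$$\zeta_k(l)=\log(\theta_l\Gamma_k(l))+3S_{l+1},\qquad Z_k(t)=\max_{1\le l<t}\zeta_k(l)\quad(t\ge2).$$

Then $Z_k$ is nondecreasing in $t$, and

$$\log\Gamma_k(t)\ge Z_k(t)-3S_t,\qquad Z_k(2)=\log\theta_1+3S_2.\tag{12}$$

So a schedule can reduce $\Gamma_k$ only by accumulating step length. The next lemma shows that doing so raises $Z_k$ for all large enough $k$.

**Lemma 4 (Progress forces growth).** *Fix $0<\eta\le1/2$, and define $V>1$ by $\eta\log(\eta V^\eta)=14$. Suppose that $2\le t'<t''$ and $S_{t''}-S_{t'}\ge B\ge1+\log V$. Then there are $u\ge2$ and $B'$ such that*

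$$u^{1-\eta}B\le B'\le2t'',\qquad Z_k(t'')\ge Z_k(t')+6B'\quad\text{for all }k\ge Vu.$$

*Proof.* Put $M(u)=\sum_{t'\le i<t''}\min\{1,u\theta_i\}$. This function is continuous and bounded, so $M(u)/u^{1-\eta}$ has a maximizer $u$ on $[2,\infty)$. Set $B'=2M(u)\le2t''$. Since $M(2)\ge B$, maximality gives $B'\ge u^{1-\eta}B$.

Let $l_1<\cdots<l_N$ be the indices in $[t',t'')$ with $\theta_i\ge1/u$. The right derivative of $M$ at $u$ is $(M(u)-N)/u$. By maximality it is at most $(1-\eta)M(u)/u$. Therefore

$$N\ge\eta M(u)>0,\qquad M(Vu)\le V^{1-\eta}M(u)\le V^{1-\eta}N/\eta.\tag{13}$$

Fix $k\ge Vu$. By (12), $\zeta_k(l_1)\ge Z_k(t')-\log u$. Put $m_N=1$ and, for $r<N$,

$$m_r=1+\sum_{l_r<i<l_{r+1}}\min\{1,Vu\theta_i\}.$$

Dividing the numerator and denominator of $\beta_k$ by $k$ shows that $\beta_k$ is nondecreasing in $k$. The steps strictly between $l_r$ and $l_{r+1}$ are below $1/2$. Hence

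$$\beta_k(l_r,l_{r+1})\ge\frac{Vu\,\theta_{l_r}}{m_r}\,e^{-2(S_{l_{r+1}}-S_{l_r+1})}.$$

Since $u\theta_{l_{r+1}}\ge1$, it follows that $\zeta_k(l_{r+1})\ge\zeta_k(l_r)+\log(V/m_r)$.

Each $l_r$ contributes $1$ to $M(Vu)$, so $\sum_{r\le N}m_r\le M(Vu)$. The arithmetic–geometric mean inequality and (13) give

$$\sum_{r\le N}\log\frac V{m_r}\ge N\log\frac{VN}{M(Vu)}\ge N\log(\eta V^\eta)\ge14M(u)=7B'.$$

Removing the term $r=N$, we obtain

$$Z_k(t'')\ge\zeta_k(l_N)\ge Z_k(t')+7B'-\log(Vu).$$

Finally, $\log(Vu)\le(1+\log V)\sqrt u\le B'$. ∎

**Proof of Theorem 2(b).** If $\sum_t\theta_t<\infty$, then (12) bounds $\Gamma_k(t)$ below uniformly in $k$ and $t$. By (11), $T_{\rm err}(L,\epsilon)=\infty$ for large $L$. So assume that $\sum_t\theta_t=\infty$.

Suppose that $T_{\rm err}(L,\epsilon)\le L^\alpha$ for all $L\ge L_0$, where $0<\alpha<4$. Choose $\alpha'>\alpha$ and $0<\eta\le1/2$ with $\Lambda:=\alpha'/(1-\eta)<4$. Take $V$ from Lemma 4, and set

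$$t_1=2,\qquad B_1=1+\log V,\qquad\gamma=\theta_1e^{-6B_1}.$$

Choose $u_1\ge\max\{2,L_0\}$ so that $k\theta_0\gamma\ge1+\sqrt k$ for all $k\ge u_1$.

Given $t_j$ and $B_j$, let $t_{j+1}$ be the first time with $S_{t_{j+1}}-S_{t_j}\ge B_j$. This difference is at most $B_j+1\le2B_j$. Applying Lemma 4 to this interval gives $u_{j+1}$ and $B_{j+1}$.

Put $U_j=\max_{i\le j}u_i$ and $k=VU_j$. For $i\le j$ and $t_i\le t\le t_{i+1}$,

$$Z_k(t)\ge Z_k(2)+6(B_2+\cdots+B_i),\qquad3S_t\le3S_2+6(B_1+\cdots+B_i).$$

By (12), $\Gamma_k(t)\ge\gamma$ for all $1\le t\le t_{j+1}$. By (11), $t_{j+1}<T_{\rm err}(2k,\epsilon)$. Consequently

$$u_{j+1}^{1-\eta}B_j\le B_{j+1}\le2(2VU_j)^\alpha.\tag{14}$$

The left inequality shows that $B_j$ increases to infinity. The right one then forces $U_j\to\infty$. Let $j_1<j_2<\cdots$ be the indices at which $U_j$ strictly increases, so that $U_{j_{r+1}-1}=u_{j_r}$. Put $b_r=\log B_{j_r}>0$. For large $r$, (14) gives

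$$b_r-b_{r-1}\ge(1-\eta)\log u_{j_r},\qquad b_{r+1}\le\alpha'\log u_{j_r}.$$

Hence $b_{r+1}\le\Lambda(b_r-b_{r-1})$. The ratios $\tau_r=b_r/b_{r-1}\ge1$ then satisfy

$$\tau_{r+1}\le\Lambda(1-1/\tau_r)\le(\Lambda/4)\,\tau_r.$$

Since $\Lambda<4$, they tend to zero, a contradiction. ∎

**Proof of Theorem 2(c).** Constants here may depend on the schedule. Apply the second claim of Property 1 at time $\lceil(t+1)/c_1\rceil$. By monotonicity, $\theta_t\ge c_2/(t+1)$ for some $c_2>0$.

For an upper bound, use the run on (8) with $L=\nu=R=1$. It has $\Delta=\frac12\|x\|_2^2+\frac12(1-\|x\|_1)^2$, so

$$\Delta_0=\tfrac12,\qquad\Delta_{i+1}=(1-\theta_i)^2\Delta_i+\theta_i^2/2.$$

Since $\theta_i\ge\theta_T$ for $i\le T$, induction gives $\Delta_i\ge\theta_T/4$ for all $i\le T$. Thus $\theta_T\le4\,\mathbf{err}_T(1)\le C_4/(T+1)$.

Now use the two-variable example with $L$ large, and put $n=\lfloor c_2L/3\rfloor$. For $1\le t\le n$, (2) gives $|y_t|\ge2^{t-1}\theta_0$, and hence $\Delta_t\ge1/2$. All later steps are at most $1/2$, so for $t\ge n$,

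$$m_t\ge2^{n-1}\theta_0\exp\Big(-2\sum_{n\le i<t}\theta_i\Big)\ge2^{n-1}\theta_0\,t^{-2C_4}.$$

For a suitable $c>0$, this is at least $2$ whenever $t\le e^{cL}$. So $\Delta_t\ge1/2$ up to that time. ∎

### C.3 Other powers

**Proof of Theorem 3(a).** Put $E=1+L+\max\{\Delta,1\}$, so that $E\ge3$ and $E_0\le4L$. By (4), $\kappa(x)\le CE$ and $g\le E$. Hence $W\le CE^q$. By (6) and Lemma 2, there is $b\ge2$, depending only on $p$, with two properties:

- Every step satisfies $E^+\le E^b$.
- Every step with $\theta\le E^{-b}$ is stable, and so satisfies $E^+\le E$.

Concatenate blocks of sizes $n_1=16,n_2,\ldots$, where $n_{j+1}$ is the least power of $16$ with $\log n_{j+1}\ge b^{14n_j}$. This schedule is nonincreasing, because $n_{j+1}\ge n_j^2$.

Block $j$ starts with $\log E\le b^{13n_{j-1}}\log(4L)$. For all sufficiently large $j$, depending on $p$ and $L$, this implies $E^b\le\sqrt{n_j}$. All steps of the block are then stable. Lemma 3 gives an iterate in it with

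$$G\le\sqrt{n_j}\,e^{-2\sqrt{n_j}}+10C_1L/n_j\le CL/n_j.$$

Between the ends of blocks $j$ and $j+1$, we have $t\le13n_{j+1}$, so $\log\log t\le Cn_j$. The claim follows. ∎

**Proof of Theorem 3(b).** Run the transport process with infinite caps, and let $\mu_t=\sum_i(y_i^{(t)})_+$. A step adds $\theta_tg_t^q$ to a new coordinate. Apart from the factor $1-\theta_t$, it removes at most that much positive mass. Also, $y^{(t)}$ has at most $t$ nonzero entries. Therefore

$$\mu_{t+1}\ge\max\{(1-\theta_t)\mu_t,\ \theta_tg_t^q\},\qquad g_t-1\ge k\mu_t/t\quad(t\ge1).\tag{15}$$

Here $q>1$. Put $b=1+4/(q-1)$, choose any $D_0\ge\max\{16,2^b,2/c_0\}$, and set $D_{j+1}=D_j^{1+1/b}\ge2D_j$. Since $g_1=1+k\theta_0$, we can fix $k\ge6$ so large that $\mu_2\ge D_0^b$.

Divide the steps from time $t_0=2$ onward into phases. Phase $j$ starts at time $t_j$. A step in it is *long* if it is at least $D_j^{-2}$, and the phase ends with its first long step. The phase *stalls* if none of the $\lfloor D_j\rfloor$ steps starting at $t_j$ is long.

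Suppose that phases $0,\ldots,j$ do not stall and that $\mu_{t_j}\ge D_j^b$. At every time $t$ in phase $j$,

$$t\le2+\sum_{i\le j}D_i\le3D_j,\qquad\mu_t\ge(1-D_j^{-2})^{D_j}D_j^b\ge D_j^b/2.$$

By (15), $g_t-1\ge D_j^{b-1}\ge1$ throughout the phase. Its long step then gives

$$\mu_{t_{j+1}}\ge D_j^{q(b-1)-2}=D_j^{b+1}=D_{j+1}^b.$$

If no phase stalled, induction would give $g_t-1\ge\min\{1,k\theta_0\}$ for all $t\ge1$. By Property 2, this contradicts $\mathbf{err}_t(2k)\to0$.

Let $J$ be the first phase that stalls, and put $T=t_J+\lfloor D_J\rfloor\ge D_J$. Apart from $\theta_0,\theta_1$ and $J$ long steps, the first $T$ steps sum to at most $\sum_j1/D_j\le2/D_0\le c_0$. Moreover,

$$\log\log T\ge J\log(1+1/b)+\log\log D_0\ge(J+2)/C.$$

Property 1 with $N=J+2$ gives the stated bound at time $T$, for all $L$. Since $T\ge D_0$ and $D_0$ can be arbitrarily large, there are infinitely many such times. ∎

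**Proof of Theorem 4.** Now $q<1$. Put $D=(3L)^{q/(1-q)}\ge1$. If $\kappa(x)\le D$, then (4) gives $\xi\le(3LD)^q=D$. By induction, $\kappa(x^{(t)})\le D$ and $W\le2D$ at all times. By (6), $\Delta^+\le(1-\theta)\Delta+2\theta LD^2$. So $\Delta_t\le2LD^2$ for all $t$.

In a block of size $n=16^m$, take the least $j\ge1$ with $2^{j+1}\ge\log(2nD^2)$. Then $4^j\le C\log^2(2nL)$. If $n\ge C'L\log^2(2L)$ with $C'$ large enough, then $j\le m$ and $4^j/n\le1/(2C_1L)$. Stages $j,\ldots,0$ are therefore stable. Lemma 3 gives an iterate with $G\le(1+10C_1)L/n$ before time $13n$, which proves the theorem. ∎
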